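# THE 45° LAW FOR COUNTERFACTUAL SUPPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Support-Aware Counterfactual Analysis (SACA) judges a counterfactual by the evidence that accumulates in a cone at the query. A cone contains an exponentially small share of all directions, so in high dimension almost every counterfactual might look isolated. We ask whether a query and its counterfactual can look isolated *from each other*, and find a sharp transition. If the cone half-angles at the two ends sum to more than 90°, mutual isolation is polynomially rare for every distribution in every dimension. We determine the optimal exponent to within an additive constant. At or below 90° no such bound holds, and we find the exact first- and second-order cost of dimension. It follows that most queries with a populated neighborhood have a reportable probe at a dimension-free sample size exactly when the half-angle exceeds 45°. For Gaussian weights we prove an analogous inequality with its best constant, the spanning-tree constant of a regular tree.

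## 1 INTRODUCTION

A denied applicant who is shown a similar, approved applicant may ask: *is that approval part of a pattern?* SACA (Anonymous, 2026) answers through *reach*, the distance at which a cone of half-angle $\psi$ has collected a prescribed mass $\alpha$ of different-outcome cases. Its authors note that angular regions lose support as the dimension $m$ grows, and they project high-dimensional data before probing it. Their reach experiments use half-angles of 30° and 60°.

Three examples in high dimension show what can happen. In (a), the denials sit at the center of a sphere of approvals. Every approval is isolated from a denial, but each approval sees all denials in one direction. In (b), both outcomes are spread over one sphere and $\psi=30^\circ$. Almost every counterfactual pair is now isolated from both ends. In (c), the data are the same but $\psi=60^\circ$, and a cone aimed at the center captures almost everything.

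We show that **mutual isolation**, as in (b), is rare for *every* distribution once $\psi>45^\circ$. No smoothness or low intrinsic dimension is needed. The standard distribution-free argument covers all directions by about $(\sin\psi)^{-m}$ cones, as in Stone (1977). Table 1 compares it with our results.

*Table 1: Evidence level $\alpha$ at which mutual isolation is guaranteed to have probability at most $\beta=e^{-L}$. Asymptotics assume $1\ll L\ll m$.*

| Half-angle | Covering argument | This paper |
|---|---|---|
| 30° | $2^{-m+o(m)}$ | $2^{-m/2}e^{-(1+o(1))\sqrt{mL/2}}$, optimal |
| 45° | $2^{-m/2+o(m)}$ | $e^{-(1+o(1))\sqrt{mL/2}}$, optimal |
| 60° | $(3/4)^{m/2+o(m)}$ | $\beta^2/8$, for all $m$ and $\beta$ |

The results identify **when dimension limits directional evidence**, **how much it costs**, and **how to find a supported probe**.

## 2 PROBLEM FORMULATION

Let $(X,Y)$ have an arbitrary law on $\mathbb R^m\times\mathcal Y$, with $\mathcal Y$ finite, and let $\mu$ be the law of $X$.

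**Reach and isolation.** For a unit vector $\theta$ and $\psi\in(0,\pi/2)$, define the sector
$$S_\psi(x,\theta,d)=\{z\ne x:\ \|z-x\|\le d,\ \angle(z-x,\theta)\le\psi\}.$$
For a query $(x,y)$, SACA's cumulative mass and reach are
$$F_\theta(d)=\Pr\big(Y\ne y,\ X\in S_\psi(x,\theta,d)\big),\qquad d^*(\theta)=\inf\{d:F_\theta(d)\ge\alpha\}.$$
We call a different-outcome case at $z\ne x$ *$(\alpha,\psi)$-isolated from* $(x,y)$ if $d^*(\theta)>\|z-x\|$ for every $\theta$ whose cone contains $z$. Equivalently, $F_\theta(\|z-x\|)<\alpha$ for all such $\theta$.

**Mutual isolation.** Fix $\psi_0,\psi_1\in(0,\pi/2)$ and draw two independent cases. Let $I(\alpha)$ be the probability that the second is $(\alpha,\psi_0)$-isolated from the first and the first is $(\alpha,\psi_1)$-isolated from the second. This event is Borel, because the mass of a closed sector is upper semicontinuous in its parameters. Put
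$$s_i=\sin\psi_i,\qquad \sigma=s_0^2+s_1^2,\qquad b=s_0s_1/\sigma .$$
Then $\sigma>1$ exactly when $\psi_0+\psi_1>\pi/2$. In that case, define
$$P=\frac{s_0^2s_1^2}{\sigma-1}=\frac1{1-\cot^2\psi_0\cot^2\psi_1}>1 .$$

## 3 CONES DIRECTED BY THE DATA

### 3.1 Predicting a Case from a Cube

For $z\neq x$ and any point $c$,
$$\|z-c\|\le \sin\psi\,\|z-x\|\quad\Longrightarrow\quad c\ne x\ \text{ and }\ \angle(z-x,c-x)\le\psi. \tag{1}$$
A good prediction $c$ of a case therefore supplies a cone containing it.

If mutually isolated pairs are common, their graph contains many copies of the $t$-dimensional cube. We show that in every copy, some vertex can be predicted from the others with the accuracy required by (1). Given the others, that vertex is confined to a set of mass at most $\alpha$. This limits the number of cubes, and hence the number of pairs.

### 3.2 Choosing a Probe

Fix a query $x$, a scale $\rho$, and half-angles $\pi/4<\psi<\psi'<\pi/2$. Divide $(0,\rho]$ into $n_d$ equal shells. From an unlabeled pilot sample, form all normalized nonzero sums of at most $K$ unit displacement directions, allowing repetitions. Here $K$ depends only on $(\psi,\psi')$.

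Among the regions cut from one shell by a $\psi'$-cone with such an axis, choose one with the largest pilot count. Then apply SACA's report-or-abstain rule to that region using an independent labeled sample.

## 4 THEORETICAL ANALYSIS

We take up four questions. When is mutual isolation rare? What does dimension cost otherwise? Which queries have a reportable probe? Can the trade-off be made exact? Appendix A contains the formal statements and proofs.

**Ruling out mutual isolation.** If $\psi_0+\psi_1>\pi/2$, Theorems 1 and 2 give, as $\alpha\to0$,
$$\alpha^{1/P+o(1)}\ \le\ \sup I(\alpha)\ \le\ 3\,\alpha^{1/(\lceil P\rceil+2)}, \tag{2}$$
where the supremum is over all dimensions and distributions. Since $P\to\infty$ at the threshold, the exponent is asymptotically sharp there. The upper bound holds for every $\alpha$. Applied to an empirical distribution, it bounds the number of mutually isolated pairs in any dataset.

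**Measuring the cost of dimension.** Let $\alpha_m(\beta)$ be the supremum of the levels at which $I(\alpha)\le\beta$ for all distributions in dimension $m$. If $\psi_0+\psi_1\le\pi/2$ and $1\ll\log(1/\beta)\ll m$, Theorem 3 gives
$$\log\frac1{\alpha_m(\beta)}=\frac m2\log\frac1\sigma+(1+o(1))\,b\sqrt{2m\log\frac1\beta}. \tag{3}$$
The first term vanishes at the threshold, leaving a stretched exponential.

**Finding supported probes.** Reporting depends on cases of every outcome, and for this kind of support a one-sided guarantee holds. By Theorem 4, if $\psi>45^\circ$, most queries whose $\rho$-ball has mass at least $\beta$ have a sector *inside that ball* with mass polynomial in $\beta$. This fails for $\psi\le45^\circ$. Proposition 2 shows that the rule of Section 3.2 finds and certifies a probe, with sample sizes independent of $m$.

**An exact law for kernel weights.** SACA's Euclidean-kernel baseline replaces hard regions by Gaussian weights. For every integer $t\ge2$ and an independent copy $X'$ of $X$, Theorem 5 proves
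$$\sup_c\ \mathbb E\,e^{-M_t\|X-c\|^2}\ \ge\ \Big(\mathbb E\,e^{-\|X-X'\|^2}\Big)^t,\qquad M_t=\frac{(2t-1)^{2t-1}}{(4t(t-1))^{t-1}}, \tag{4}$$
and shows that $M_t$ is optimal. Thus average kernel mass $\beta$ at bandwidth $h$ forces mass $\beta^t$ at some center with bandwidth $h/\sqrt{M_t}$. Jensen's inequality gives only $t$ in place of $M_t$, whereas $M_2=27/8$ and $M_t/t\to2$.

## 5 RELATED WORK

Anonymous (2026) introduces reach and proves estimation guarantees for prespecified directions. Gemou et al. (2026) measure support by target-class neighbor distances. Neither gives a distribution-free lower bound on directional support.

The number $\sin45^\circ$ is the dimension-free constant in Jung's theorem (1901), which requires *all* pairs to be close. Proposition 1 yields a density version of that theorem. Steinerberger (2025) and Korsky (2026) compare counts of antipodal and neighboring pairs, and Harangi et al. (2011) find prescribed angles in large sets. Those results do not bound the mass in a cone.

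Our main external tool is Hatami's (2010) inequality for cubes. Comparing all cubes with degenerate ones is a method from extremal graph theory; see Janzer & Sudakov (2022). Lemma 1 is in the spirit of Enflo's (1969) cube inequality. The proof of (4) uses prediction from an ordered past (Helson & Lowdenslager, 1958), cyclic shifts (Spitzer, 1956), tree entropy (McKay, 1983; Lyons, 2005), and averaging over graph covers (Vontobel, 2013). To our knowledge, (2)–(4) are new.

## 6 CONCLUSION

The half-angles 30° and 60° lie on opposite sides of a transition in directional support. Above 45°, suitably chosen cones carry evidence in every dimension. At or below 45°, spheres attain the cost in (3).

Two limits remain. For hard cones, we determine the optimal exponent only up to the additive gap in (2). The guarantees also concern most pairs or queries and data-dependent directions. They do not cover a particular nearest counterfactual or the entire landscape.

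## A DETAILED PROOFS

### A.1 Prediction on the Cube

Let $Q_t$ be the cube graph on $V=\{0,1\}^t$, with even vertices $V_0$ and odd vertices $V_1$. Let $\xi$ be the mean of $t$ independent uniform signs, and put $a_t(w)=\mathbb E\cos(w\arcsin\xi)$. Call $(t,s_0,s_1)$ *admissible* if
$$a_t(w)^2s_0^2+a_t(1-w)^2s_1^2\ge1\quad\text{for some }w\in(0,1). \tag{5}$$

**Lemma 1 (Cube prediction).**

*(i) Let $(t,s_0,s_1)$ be admissible. There are linear maps $f\mapsto c_v(f)$, with $c_v$ not depending on $f(v)$, such that every $f:V\to\mathbb R^m$ satisfies*
$$\|f(v)-c_v(f)\|\le s_i\|f(v)-f(u)\|$$
*for some $i\in\{0,1\}$, some $u\in V_i$, and some neighbor $v$ of $u$.*

*(ii) The triple is admissible if $t\ge3$ and $\sigma\big(1-b^2/(t-2)\big)\ge1$. This holds whenever $\sigma>1$ and $t\ge P+2$.*

*Proof.* (i) Let $A$ be the adjacency matrix of $Q_t$ divided by $t$. Its spectral distribution is the law of $\xi$. Set $\Phi=\arcsin A$. Even functions of $A$ preserve the two parity classes, and odd functions exchange them. Write $f=f_0+f_1$ with $f_i$ supported on $V_i$, and define
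$$g_1=\cos(w\Phi)f_1-\sin((1-w)\Phi)f_0,\qquad g_0=\cos((1-w)\Phi)f_0-\sin(w\Phi)f_1 .$$
Then $g_i$ is supported on $V_i$. The sine addition formula gives
$$\|g_0\|^2+\|g_1\|^2=\|f_0\|^2+\|f_1\|^2-2\langle f_0,Af_1\rangle=\frac1t\sum_{uv\in E(Q_t)}\|f(u)-f(v)\|^2=:\mathcal E .$$

By vertex transitivity, every diagonal entry of $\cos(w\Phi)$ equals $a_t(w)>0$. Hence for $v\in V_1$ we can write $g_1(v)=a_t(w)(f(v)-c_v)$, where $c_v$ is linear in the other values of $f$. Likewise, $g_0(v)=a_t(1-w)(f(v)-c_v)$ for $v\in V_0$.

Suppose the conclusion fails for every adjacent pair $(u,v)$. Squaring, averaging over the $t$ neighbors $u$, and summing over $v$ gives
$$\|g_1\|^2>a_t(w)^2s_0^2\,\mathcal E,\qquad \|g_0\|^2>a_t(1-w)^2s_1^2\,\mathcal E .$$
By (5), their sum exceeds $\mathcal E$, a contradiction.

(ii) The series $\arcsin^2u=u^2+u^4/3+\cdots$ has nonnegative coefficients summing to $\pi^2/4$. Therefore $\arcsin^2u\le u^2+\frac13u^4+\frac87u^6$ on $[-1,1]$. The moments of $\xi$ are
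$$\mathbb E\xi^2=\frac1t,\qquad \mathbb E\xi^4=\frac{3t-2}{t^3},\qquad \mathbb E\xi^6=\frac{15t^2-30t+16}{t^5}.$$
Keeping five terms of $1/(t-2)=\sum_{j\ge1}2^{j-1}t^{-j}$, we obtain for $t\geq3$
$$\frac1{t-2}-\mathbb E\arcsin^2\xi\ \ge\ \frac{t^3-\frac{262}{21}t^2+\frac{296}7t-\frac{16}7}{t^5}\ \ge\ \frac{t^2-12.5t+41}{t^4}>0 .$$
Thus $a_t(w)^2\ge2a_t(w)-1\ge1-w^2/(t-2)$. With $w=s_1^2/\sigma$, the left side of (5) is at least
$$\sigma-\frac{s_0^2s_1^2}{\sigma(t-2)}=\sigma\Big(1-\frac{b^2}{t-2}\Big).$$
If $\sigma>1$ and $t-2\ge P$, this is at least $\sigma-(\sigma-1)/\sigma\ge1$. □

### A.2 Counting Cubes

Let $(\Omega_0,\mu_0)$ and $(\Omega_1,\mu_1)$ be probability spaces whose points have measurable positions in $\mathbb R^m$. Call a measurable graph $E\subseteq\Omega_0\times\Omega_1$ *$\alpha$-thin for $(s_0,s_1)$* if the following holds for $i=0,1$. For each point of $\Omega_i$, at position $x$, and each $c\in\mathbb R^m$, its neighbors whose positions $z$ satisfy $\|z-c\|\le s_i\|z-x\|$ have measure at most $\alpha$.

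**Proposition 1 (Thin graphs are sparse).** *If $(t,s_0,s_1)$ is admissible and $E$ is $\alpha$-thin for $(s_0,s_1)$, then*
$$(\mu_0\otimes\mu_1)(E)\le2(t\alpha)^{1/t}\le3\alpha^{1/t}.$$

*Proof.* Write $\beta=(\mu_0\otimes\mu_1)(E)$ and assume $\beta>0$. Assign independent points to the vertices of $Q_t$, with law $\mu_i$ on $V_i$. For a subgraph $G$, let $h(G)$ be the probability that all its edges land in $E$.

Hatami (2010, Theorems 2.8, 2.9 and 2.14) proves that $h(G)\le h(Q_t)^{e(G)/e}$ for every subgraph $G$, where $e(G)$ counts its edges and $e=e(Q_t)$. In particular,
$$\beta^{e}\le h(Q_t),\qquad h(Q_t-v)\le h(Q_t)^{1-t/e}.$$

Apply Lemma 1 to the positions. One of the $t2^t$ ordered adjacent pairs $(u,v)$ satisfies its inequality. Fix such a pair and condition on all points except the one at $v$. This fixes both $c_v$ and the point at $u$. By thinness, the conditional probability that $uv$ lands in $E$ and satisfies the inequality is at most $\alpha$. A union bound gives
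$$h(Q_t)\le\alpha\sum_{(u,v)}h(Q_t-v)\le t2^t\alpha\,h(Q_t)^{1-t/e}.$$
Hence $\beta^t\le h(Q_t)^{t/e}\le t2^t\alpha$. Finally, $2t^{1/t}<3$. □

Taking $E=\{\|x-z\|\le r\}$ gives the density form of Jung's theorem. If $\Pr(\|X-X'\|\le r)=\beta$ and $(t,s,s)$ is admissible, then some ball of radius $sr$ has mass at least $(\beta/3)^t$. Such a $t$ exists for every $s\in(1/\sqrt2,1)$.

### A.3 Above the Threshold

**Theorem 1 (Mutual isolation is rare).** *Let $\psi_0+\psi_1>\pi/2$. For every dimension, distribution, and $\alpha$,*
$$I(\alpha)\le3\alpha^{1/(\lceil P\rceil+2)}.$$
*If $\psi_0=\psi_1=\pi/3$, then $I(\alpha)\le\sqrt{8\alpha}$.*

*Proof.* Let $E$ be the graph of mutually isolated pairs between two copies of the data space. Fix a case $(x,y)$ on side $i$ and an axis $\theta$. Let $N$ be its set of neighbors in the $\psi_i$-cone around $\theta$.

If a member of $N$ lies at distance $d$, then the members within distance $d$ have mass at most $F_\theta(d)<\alpha$. Exhausting $N$ by such subsets yields
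$$\Pr\big((X,Y)\in N\big)\le\alpha. \tag{6}$$
By (1), $E$ is $\alpha$-thin. Proposition 1 and Lemma 1(ii) give the first claim.

For the second, $a_2(1/2)=(2+\sqrt2)/4$ and $\frac32a_2(1/2)^2>1$, so $t=2$ is admissible. □

### A.4 Optimality

We use two standard estimates on the unit sphere in $\mathbb R^m$, $m\ge3$. First, a cap of angular radius $\varphi\le\pi/2$ lies in a ball of radius $\sin\varphi$. Monotonicity of surface area for convex bodies bounds its normalized measure by $\sin^{m-1}\varphi$. With (1), this shows that under the uniform law on a sphere of radius $r$,
$$\text{every ball of radius }R\text{ has mass at most }(R/r)^{m-1}. \tag{7}$$

Second, let $q_m(\tau)$ be the probability that two independent uniform unit vectors have inner product at least $\tau\geq0$. The inner product has density $c_m(1-u^2)^{(m-3)/2}$ with $c_m\asymp\sqrt m$. If $\tau+m^{-1/2}<1$, integration over $[\tau,\tau+m^{-1/2}]$ gives
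$$q_m(\tau)\ge c\big(1-(\tau+m^{-1/2})^2\big)^{m/2} \tag{8}$$
for an absolute constant $c>0$.

**Lemma 2 (Two spheres).** *Let $\tau\in(0,1)$ satisfy $\ell^2:=\sigma-2\tau s_0s_1<1$, and put $J=\lceil\min(s_0,s_1)^{-2}\rceil$.*

*(i) Every sector $S_{\psi_i}(x,\theta,\ell)$ has mass at most $J\ell^{m-1}$ under the uniform law on a sphere of radius $s_i$.*

*(ii) Let $Y$ be uniform on $\{0,1\}$ and, given $Y$, let $X$ be uniform on the centered sphere of radius $s_{1-Y}$. Then $I(\alpha)\ge q_m(\tau)/4$ whenever $\alpha\ge J\ell^{m-1}$.*

*Proof.* Let $z$ lie in the sector at distance $r\ell$ from $x$, and put $a=\lceil Jr\rceil/J$. Then $0\le a-r\le\min(s_i^2,1-r)$, so
$$\|z-x-a\ell\cos\psi_i\,\theta\|^2\le\ell^2\big(r^2s_i^2+(a-r)^2\cos^2\psi_i\big)\le\ell^2s_i^2(r^2+1-r)\le\ell^2s_i^2 .$$
Thus $J$ balls of radius $\ell s_i$ cover the sector, and (7) proves (i).

With probability $q_m(\tau)/4$, two independent cases have outcomes $(0,1)$ and normalized inner product at least $\tau$. Their distance is then at most $\ell$. By (i), the relevant cumulative masses at both ends are at most $J\ell^{m-1}/2<\alpha$. □

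**Theorem 2 (Sharpness).** *Take suprema over all dimensions and distributions.*

*(i) If $\psi_0+\psi_1>\pi/2$, then $\sup I(\alpha)\ge\alpha^{1/P+o(1)}$ as $\alpha\to0$.*

*(ii) If $\psi_0+\psi_1\le\pi/2$, then $\sup I(\alpha)$ is at least a positive absolute constant for every $\alpha>0$.*

*Proof.* (i) Put $\eta=\sigma-1\in(0,1)$ and $\tau=\eta/(s_0s_1)$. Then $\tau^2=\eta/P<1$ and $\ell^2=1-\eta$. Choose the least $m$ with $J\ell^{m-1}\le\alpha$, so that $\alpha=(1-\eta)^{(1+o(1))m/2}$. Lemma 2 and (8) give
$$I(\alpha)\ge(1-\eta/P)^{(1+o(1))m/2}.$$
Bernoulli's inequality $(1-\eta/P)^P\ge1-\eta$ completes the proof.

(ii) Take $\tau=m^{-1/2}$. Then $\ell^2\le1-2s_0s_1m^{-1/2}$, so $J\ell^{m-1}\to0$. By (8), $q_m(\tau)$ stays above a positive absolute constant. □

### A.5 At and Below the Threshold

**Theorem 3 (Exact cost of dimension).** *Fix $\psi_0+\psi_1\le\pi/2$. If $L=\log(1/\beta)\to\infty$ and $L/m\to0$, then (3) holds.*

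*Proof.* Set $t=\lceil b\sqrt{m/(2L)}\rceil$, so $t\to\infty$. Define $\lambda>1$ by
$$\lambda^2\sigma=\big(1-b^2/(t-2)\big)^{-1}.$$
For large $t$ we have $\lambda s_i<1$. Scaling both sines by $\lambda$ leaves $b$ unchanged, so $(t,\lambda s_0,\lambda s_1)$ is admissible by Lemma 1(ii).

Rogers (1963) shows that, for $m\ge9$ and $\lambda>1$, a ball of radius $\lambda$ can be covered by $k\le Cm^{5/2}\lambda^m$ unit balls, with $C$ absolute. A cap of angular radius $\arcsin(\lambda s_i)$ lies in a ball of radius $\lambda s_i$. It is therefore covered by $k$ balls of radius $s_i$, and hence, by (1), by $k$ caps of angular radius $\psi_i$.

The bound (6) holds for all half-angles. Thus the mutual-isolation graph is $k\alpha$-thin for $(\lambda s_0,\lambda s_1)$. Proposition 1 gives $\alpha_m(\beta)\ge(\beta/3)^t/k$, so
$$\log\frac1{\alpha_m(\beta)}\le t(L+\log3)+\frac m2\log\frac1\sigma+(1+o(1))\frac{mb^2}{2t}+O(\log m).$$
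Our choice of $t$ gives the upper bound in (3).

Conversely, fix $\eta\in(0,1)$ and take $\tau=(1-\eta)\sqrt{2L/m}$. By (8),
$$q_m(\tau)/4\ge e^{-((1-\eta)^2+o(1))L}>\beta$$
eventually. Lemma 2 then gives $\alpha_m(\beta)\le J\ell^{m-1}$ with $\ell^2=\sigma(1-2b\tau)$. Hence
$$\log\frac1{\alpha_m(\beta)}\ge\frac m2\log\frac1\sigma+mb\tau-O(1).$$
Letting $\eta\downarrow0$ proves (3). □

### A.6 Support for Most Queries

**Theorem 4 (Supported sectors).** *Let $\mu$ be atomless and $\psi\in(\pi/4,\pi/2)$. Put $\zeta=2\sin^2\psi-1$ and $t=\lceil1/\zeta\rceil+3$. For $\rho,\alpha,\beta>0$, let $\mathcal B$ consist of the points $x$ whose closed $\rho$-ball has mass at least $\beta$, but for which $\mu(S_\psi(x,\theta,\rho))<\alpha$ for every $\theta$. Then*
$$\mu(\mathcal B)\le\frac{18\,\alpha^{1/t}}{\zeta\beta}.$$
*For $\psi\le\pi/4$ and large $m$, there are $\mu$ and $\rho$ such that the $\rho$-ball of every query in the support has mass above a positive absolute constant, while every sector of radius $\rho$ has mass at most $3e^{-\sqrt m/2}$.*

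*Proof.* Take $s_0^2=(1+\zeta)/2$ and $s_1^2=1/2-\zeta/4$. These give $P=1/\zeta+(1-\zeta)/2\le t-2$. Thus $(t,s_0,s_1)$ is admissible. Since $s_0\ge s_1$, so is $(t,s_0,s_0)$.

We first bound the mass of $D=\mathcal B\cap\{x:\|x-c\|\le s_1\rho\}$ for an arbitrary $c$. Assume $\mu(D)>0$. Two independent points from $\mu(\cdot\mid D)$ have mean squared distance at most $2s_1^2\rho^2=(1-\zeta/2)\rho^2$. By Markov's inequality, the graph $\{0<\|x-z\|\le\rho\}$ on $D$ has density at least $\zeta/2$. By (1), it is $\alpha/\mu(D)$-thin for $(s_0,s_0)$. Proposition 1 gives
$$\mu(D)\le(6/\zeta)^t\alpha=:\alpha'.$$

Now consider $E=\{(x,z):x\in\mathcal B,\ 0<\|x-z\|\le\rho\}$ under $\mu\otimes\mu$. Its measure is at least $\beta\mu(\mathcal B)$. On side 0, the thinness condition holds at level $\alpha\le\alpha'$ by the definition of $\mathcal B$. On side 1, neighbors $x$ with $\|x-c\|\le s_1\|x-z\|$ lie in $D$, so it holds at level $\alpha'$. Therefore $\beta\mu(\mathcal B)\le3(\alpha')^{1/t}$, as claimed.

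For the converse, let $\mu$ be uniform on the sphere of radius $1/\sqrt2$ and let $\rho^2=1-m^{-1/2}$. Each $\rho$-ball centered on the sphere has mass $q_m(m^{-1/2})$, which is bounded below by (8). Lemma 2(i), with $\psi_0=\psi_1=\pi/4$, bounds each sector's mass by $2\rho^{m-1}\le3e^{-\sqrt m/2}$. □

### A.7 Certified Reporting

**Proposition 2 (Dimension-free sample sizes).** *Suppose $\mu(S_\psi(x,\theta,\rho))\ge\alpha$ for some $\theta$, and put $a=\alpha/n_d$. Let $\varepsilon,\delta\in(0,1)$. There are constants $K,C$, depending only on $(\psi,\psi')$, with the following property. If the i.i.d. pilot and labeled samples have sizes*
$$n_0\ge\frac Ca\log\frac2{a\delta},\qquad n\ge\frac{72}{a\varepsilon^2}\log\frac3\delta,$$
*then, with probability at least $1-3\delta$, the rule of Section 3.2 reports its region's different-outcome probability with error at most $\varepsilon$.*

*Proof.* Some shell of the sector has mass at least $a$. It contains at least $n_0a/2$ pilot cases except with probability $e^{-n_0a/8}$.

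Run the classical perceptron iteration on their unit directions. Start from any one of them, $v_1$. While some direction $u$ has $\angle(u,v_k)>\psi'$, set $v_{k+1}=v_k+u$. Then
$$\|v_k\|\ge\langle v_k,\theta\rangle\ge k\cos\psi,\qquad \|v_{k+1}\|\le\|v_k\|+\cos\psi'+\frac1{2k\cos\psi}.$$
Since $\cos\psi>\cos\psi'$, the iteration stops at some $k\le K(\psi,\psi')$. Hence some candidate region contains at least $n_0a/2$ pilot cases.

There are at most $n_dKn_0^K$ candidates. Condition on the cases defining one of them. If its mass is below $a/8$, Chernoff's bound shows that it contains $n_0a/4$ further cases with probability at most $e^{-n_0a/24}$. For large $C$ we have $K\le n_0a/4$. Since $n_d\le1/a$, a union bound shows that the selected region has mass at least $a/8$ with probability at least $1-\delta$.

Such a region receives at least $na/16\ge\frac92\varepsilon^{-2}\log(3/\delta)$ labeled cases, except with probability $e^{-na/64}\le\delta$. Conditional on the pilot, the region is fixed. Its empirical-Bernstein interval therefore fails with probability at most $\delta$, and this count makes its half-width at most $\varepsilon$ (Audibert et al., 2009; Anonymous, 2026, Theorem 5). □

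### A.8 The Exact Kernel Constant

**Theorem 5 (Kernel support).** *For every integer $t\ge2$, inequality (4) holds for every distribution in every dimension. It fails for some distribution if $M_t$ is replaced by a larger number.*

*Proof.* Write $W(a)=\sup_c\mathbb Ee^{-a\|X-c\|^2}$ and $\beta=\mathbb Ee^{-\|X-X'\|^2}$. Both are continuous under weak convergence of $\mu$, because their integrands are uniformly bounded and Lipschitz. To prove (4), we may therefore assume that $\mu$ has finite support. The function $W$ is continuous, nonincreasing, and at most one.

*Step 1: eliminating vertices.* For a finite graph $H$, assign independent points $X_v\sim\mu$ and put
$$Z(H)=\mathbb E\exp\Big(-\sum_{uv\in E(H)}\|X_u-X_v\|^2\Big).$$
Order the vertices. Completing squares from last to first rewrites the sum as $\sum_vd_v\|X_v-c_v\|^2$, where $c_v$ depends only on earlier points and
$$d_v=\min\Big\{\sum_{uu'\in E(H)}(\phi_u-\phi_{u'})^2:\ \phi_v=1,\ \phi_u=0\text{ for }u<v\Big\}.$$
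This is the effective conductance from $v$ to its predecessors. Integrating from last to first gives
$$Z(H)\le\prod_vW(d_v). \tag{9}$$

*Step 2: an ordered tree.* Let $\mathbb F$ be the free group on $t$ generators. Its Cayley graph is the $2t$-regular tree. Its lower central series $\mathbb F=\gamma_1\supset\gamma_2\supset\cdots$ has trivial intersection, and each $\gamma_j/\gamma_{j+1}$ is free abelian of finite rank (Magnus et al., 1966, Chapter 5).

Order each quotient lexicographically. Call $g\in\gamma_j\setminus\gamma_{j+1}$ positive if its image in $\gamma_j/\gamma_{j+1}$ is positive, and write $g<h$ if $g^{-1}h$ is positive. This is a left-invariant total order on $\mathbb F$. The same rule orders every $\mathbb F/\gamma_j$.

Let $(\Gamma_n)$ be simple random walk from the identity $1$, and put
$$p_n=\Pr(\Gamma_n=1),\qquad U(z)=\sum_{n\ge1}z^n\Pr(\Gamma_1,\dots,\Gamma_{n-1}>1,\ \Gamma_n=1).$$
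Suppose a closed walk of length $n$ attains its minimum at exactly $j$ of the times $0,\dots,n-1$. By left invariance, exactly $j$ cyclic shifts of its steps give walks that stay at or above $1$. Each consists of $j$ excursions counted by $U$. Hence $p_n/n=\sum_{j\ge1}[z^n]U(z)^j/j$, and
$$2t\,(1-U(1))=2t\exp\Big(-\sum_{n\ge1}\frac{p_n}n\Big)=M_t .$$
The last equality is the tree-entropy formula for the $2t$-regular tree (McKay, 1983; Lyons, 2005).

The walk almost surely visits a negative element, since its first abelianized coordinate is a lazy simple random walk on $\mathbb Z$. Thus $1-U(1)$ is the probability of doing so before returning to $1$. Inside the ball of radius $R$, the conductance from $1$ to the negative elements is at least $2t$ times the probability that this happens within $R$ steps. Given $M<M_t$, we can therefore fix $R\ge1$ for which this conductance is at least $M$.

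*Step 3: finite graphs.* Choose $j$ so that $\gamma_j$ has no nontrivial element of length at most $2R+1$. The map $\mathbb F\to\mathbb F/\gamma_j$ preserves the radius-$R$ ball and the signs of its elements. The quotient is nilpotent, hence amenable. For $\eta\in(0,1/2)$, its Cayley graph therefore has a finite induced subgraph $G$ containing the full radius-$R$ balls of at least $(1-\eta)|G|$ vertices.

Form $H$ by replacing each vertex of $G$ with $N$ copies and each edge with a perfect matching. Order its vertices by their images in $G$, breaking ties arbitrarily. Each full ball is a tree and lifts isomorphically, and the predecessors of its center lift to predecessors. Dropping edges or constraints can only decrease the minimum defining $d_v$. Thus (9) gives, for every choice of matchings,
$$Z(H)\le W(M)^{(1-\eta)N|G|}. \tag{10}$$

*Step 4: random matchings.* Choose the matchings independently and uniformly. Let $\nu(x,z)=\mu(x)\mu(z)e^{-\|x-z\|^2}/\beta$, with marginal $\pi$. For even $N\to\infty$, choose symmetric laws $\nu_N\to\nu$ with values in $N^{-1}\mathbb Z$.

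Restrict to assignments in which each set of $N$ copies has the marginal of $\nu_N$ as its empirical law, and each matching has empirical law $\nu_N$. By Stirling's formula, the first condition has probability $e^{-N\mathrm{KL}(\pi\|\mu)+o(N)}$ per vertex of $G$. Given the points, the second has probability $e^{-N\mathrm{KL}(\nu\|\pi\otimes\pi)+o(N)}$ per edge, independently. Moreover,
$$\mathrm{KL}(\nu\|\pi\otimes\pi)+\mathbb E_\nu\|x-z\|^2=-\log\beta-2\,\mathrm{KL}(\pi\|\mu).$$
Since $|G|/2\le e(G)\le t|G|$, averaging over the matchings gives
$$\frac1N\log\mathbb EZ(H)\ge e(G)\log\beta+\big(2e(G)-|G|\big)\mathrm{KL}(\pi\|\mu)-o(1)\ge t|G|\log\beta-o(1).$$
Comparison with (10) yields $\beta^t\le W(M)^{1-\eta}$. Letting $\eta\downarrow0$ and then $M\uparrow M_t$ proves (4).

*Step 5: optimality.* Put $\tau=1/(2t-1)$, and let $\mu$ be uniform on the sphere of squared radius $r^2=m/(4t(1-\tau))$. Pairs with normalized inner product at least $\tau$ have squared distance at most $m/(2t)$. By (8),
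$$\beta^t\ge\big((1-\tau^2)^t/e\big)^{m/2}e^{-o(m)}.$$
With $k=(m-1)/2$, estimate (7) and Stirling's formula give
$$W(a)\le\int_0^\infty(y/r^2)^k\,ae^{-ay}\,dy=\Big(\frac{2t(1-\tau)}{ea}\Big)^{m/2}e^{o(m)}.$$
Hence $W(a)/\beta^t\to0$ as $m\to\infty$ whenever $a>2t(1-\tau)/(1-\tau^2)^t=M_t$. □
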